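# A CHARACTERIZATION OF CONVEX OBJECTIVES WITH UNIFORMLY LIPSCHITZ SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

We determine all closed proper convex functions $f$ on $R^n$ such that, for every matrix $A$, the solution set of $\min\{f(x)-cx \mid Ax\ge b\}$ is Lipschitz continuous in $b$ with a constant independent of $c$. They are exactly the functions whose increments are superadditive on each of finitely many polyhedral cones covering $R^n$, and it suffices to test programs whose feasible region is a line. When $f$ is twice continuously differentiable on $R^n$, the condition says that all its Hessians lie in one polyhedral cone of positive semidefinite matrices. The class is closed under conjugation, and its solution sets are polyhedral. For finite $f$, the same condition with rational cones is necessary and sufficient for a proximity theorem between continuous and grid solutions to hold for every integer matrix, uniformly in $b$, $c$ and the grid. A convex polynomial of even degree $d\ge4$ need not belong to the class. Its solution sets are locally Hölder continuous of order $2/d$, and this order is best possible.

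convex programs * solution sets * Lipschitz continuity * proximity theorems

Our aim is to find every convex objective for which the solution set of a linearly constrained program responds to the right hand side as it does in linear programming. Mangasarian [10] described the solution set of a convex program by means of a single solution. For convex quadratic programs he deduced that this set is polyhedral, and that its boundedness does not depend on the right hand side. The quantitative counterpart is Lipschitz continuity in the right hand side. This is known for linear inequalities [7], linear programs [3, 11], convex quadratic programs [8] and $\ell_p$ approximation [1]. All of these are sufficient conditions. The only converse known to us concerns sets: Walkup and Wets [18] characterized polyhedra by the Lipschitz continuity of their parallel sections.

We give a necessary and sufficient condition for objective functions, with no assumption of smoothness, finiteness or uniqueness of solutions. It is a superadditivity condition of the kind that Murota, Saito and Weismantel [13] took as a hypothesis in constructing test sets for integer programs. Its sufficiency follows from the decomposition argument of [3, 6, 13]. The main new result is its necessity: Lipschitz continuity forces a finite polyhedral structure on the objective. In the smooth case the condition is a linear-rate version of the implication $vCv=0\Rightarrow Cv=0$ on which [10, Lemma 1] rests. The same method gives converses to the boundedness theorem for weighted least squares [4, 5, 16, 17] and to the proximity theorems of integer programming [3, 6].

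Throughout, $f:R^n\to R\cup\{+\infty\}$ is closed, proper and convex, $xy$ is the scalar product and $|x|$ is the Euclidean norm. Consider

$$\min\ f(x)-cx\quad\text{subject to}\quad Ax\ge b,\quad x\in\operatorname{dom}f, \tag{1}$$

and let $S(b,c)$ be its solution set. We call $f$ *stable* if for every $A$ there is a constant $K$ such that, for all $b$, $b'$ and $c$,

$$\operatorname{dist}(x,S(b',c))\le K|b-b'|\quad\text{whenever } x\in S(b,c)\text{ and } S(b',c)\ne\emptyset. \tag{2}$$

Equations are included as pairs of inequalities. Two vectors $g,h$ are *compatible* if

$$f(x+g)+f(x+h)\le f(x)+f(x+g+h)\quad\text{for all } x. \tag{3}$$

We say that $f$ is *superadditive on* a convex cone if any two vectors of the cone are compatible. Convexity alone gives this on every ray.

To prove (3) for a set of pairs that is closed under multiplication by positive scalars, we may assume that $x$ and $x+g+h$ lie in $\operatorname{ri}(\operatorname{dom}f)$. Indeed, there is nothing to prove unless both lie in $\operatorname{dom}f$. In that case take $z\in\operatorname{ri}(\operatorname{dom}f)$, apply (3) to $(1-\lambda)x+\lambda z$, $(1-\lambda)g$ and $(1-\lambda)h$, and let $\lambda\downarrow0$. Convexity controls the right side and lower semicontinuity the left.

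By an *open cone* we mean an open convex cone not containing the origin. A pair $(u,U)$ is *admissible* if $U$ is an open cone containing $u$, and $su,w$ are compatible for all $s\ge0$ and $w\in U$. Our first lemma obtains admissible pairs from subgradients. It is related to the link between increasing differences and monotone optimizers in [12].

**Lemma 1.** *Let $U$ be an open cone containing $u$, and suppose that*

$$u(y'-y)\ge0\quad\text{whenever } y\in\partial f(x),\ y'\in\partial f(x'),\ x'-x\in U. \tag{4}$$

*Then $(u,U)$ is admissible.*

**Proof.** Let $s>0$ and $w\in U$, and let $x$ and $x+su+w$ lie in $\operatorname{ri}(\operatorname{dom}f)$. Put

$$\phi(t):=f(x+tu),\qquad \psi(t):=f(x+w+tu).$$

Both lines meet $\operatorname{ri}(\operatorname{dom}f)$. Hence the subgradients of $\phi$ and $\psi$ are the numbers $uy$, with $y$ a subgradient of $f$ at the corresponding point [14, Theorem 23.9], and $\partial\phi(0)$ and $\partial\psi(s)$ are non-empty. By (4),

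$$\alpha\le\beta\quad\text{whenever }\alpha\in\partial\phi(t),\ \beta\in\partial\psi(t'),\ t\le t'.$$

In particular the subgradients of $\phi$ on $[0,s]$ are bounded above. So $\phi(s)$ is finite, since otherwise the subgradients at or near the right end of $\operatorname{dom}\phi$ would be unbounded above. In the same way $\psi(0)$ is finite. Both functions are therefore finite and continuous on $[0,s]$, and $\phi'\le\psi'$ almost everywhere there. Integration gives $\phi(s)-\phi(0)\le\psi(s)-\psi(0)$, which is (3). □

The next lemma is the source of finiteness. It assumes no lower bound on the widths of the cones $U$, and in this it resembles Cousin's covering lemma for intervals. A polyhedral cone is *rational* if it has rational generators.

**Lemma 2.** *Suppose that for every polyhedral cone $C$ and every non-zero $v\in C$ there is an admissible pair $(u,U)$ with $u\in C$ and $v\in U$. Then $R^n$ is a union of finitely many polyhedral cones on each of which $f$ is superadditive. These cones are constructed from the given pairs alone. If the hypothesis holds for rational $C$ with rational $u$, then the conclusion holds with rational cones.*

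**Proof.** We show by induction on the dimension that every pointed polyhedral cone $C$ is such a union. Applying this to the orthants proves the lemma. The case $C=\{0\}$ is trivial.

For each non-zero $v\in C$ take a pair $(u,U)$ as in the hypothesis. Choose a rational polytope in $U$ whose interior contains $[u,v]$, and let $N$ be the cone it generates. By compactness of the unit sphere, finitely many of the cones $D:=C\cap N$ cover $C$. It remains to treat one of them.

The cone $D$ is pointed and contains $u$. Starting from any point of $D$ and moving in the direction $-u$, we therefore reach a proper face of $D$. By induction the proper faces are finite unions of polyhedral cones $G$ on which $f$ is superadditive. Thus $D$ is the union of the finitely many cones $R_+u+G$, and we claim that $f$ is superadditive on each.

Let $g=\alpha u+g'$ and $h=\beta u+h'$, where $\alpha,\beta\ge0$ and $g',h'\in G\subset U\cup\{0\}$. Let $x$ and $x+g+h$ lie in $\operatorname{dom}f$. Since $(\alpha+\beta)u$ and $g'+h'$ are compatible, $f$ is finite at $x+(\alpha+\beta)u$ and at $x+g'+h'$. By convexity it is finite at $x+su$ and $x+su+g'+h'$ for $0\le s\le\alpha+\beta$. Since $g',h'$ are compatible, it is also finite at $x+su+g'$ and $x+su+h'$. Write

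$$\Delta(x;g,h):=f(x+g+h)-f(x+g)-f(x+h)+f(x).$$

All values of $f$ in the identity

$$\begin{aligned}\Delta(x;g,h)={}&\Delta(x;\alpha u,\beta u)+\Delta(x+\beta u;\alpha u,h')\\&+\Delta(x+\alpha u;g',\beta u)+\Delta(x+(\alpha+\beta)u;g',h')\end{aligned}$$

are then finite, and the four terms on the right are non-negative. This proves the claim. If $C$ and the vectors $u$ are rational, so are all the cones constructed. □

We also need a standard decomposition (compare [3]).

**Lemma 3.** *Let finitely many polyhedral cones cover $R^n$. There is a constant $K$, depending only on these cones and on $A$, with the following property. If $Ax\ge b$ and $Ax'\ge b'$, then $x'-x=g+h$, where $g$ and $h$ lie in a common cone of the cover and*

$$A(x+g)\ge b,\qquad A(x+h)\ge b',\qquad |h|\le K|b-b'|. \tag{5}$$

**Proof.** Let $s:=Ax-b$ and $s':=Ax'-b'$. The vector $(x'-x,s'-s)$ lies in one of the finitely many polyhedral cones

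$$\{(\xi,\sigma)\mid \xi\in C,\ \sigma\in O_1,\ A\xi-\sigma\in O_2\},$$

where $C$ belongs to the cover and $O_1,O_2$ are orthants. Fix finitely many generators for each of these cones, and write $(x'-x,s'-s)$ as a non-negative combination of the generators of its cone. Let $(g,\sigma^g)$ be the sum of the terms with $A\xi=\sigma$, and $(h,\sigma^h)$ the sum of the others.

Then $Ah-\sigma^h=b'-b$. The terms contributing to this vector lie in one orthant, so their 1-norms add up. This gives $|h|\le K|b-b'|$. Finally, $A(x+g)-b=s+\sigma^g$ and $A(x+h)-b'=s+\sigma^h$. Both vectors lie componentwise between $s$ and $s'$, and so are non-negative. □

We can now prove the main result.

**Theorem 1** (Characterization of stable objectives). *For a closed proper convex function $f$ the following are equivalent.*

(a) *$f$ is stable.*

(b) *For every matrix $B$ with a one-dimensional null space, (2) holds with some $K$ for the constraints $Bx=b$.*

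(c) *Every $u\ne0$ lies in an open cone $U$ for which (4) holds.*

(d) *$R^n$ is a union of finitely many polyhedral cones on each of which $f$ is superadditive.*

*In this case $K$ in (2) can be chosen to depend only on $A$ and the cones. Moreover, if $S(b,c)\ne\emptyset$ and (1) is feasible for $b'$, then $S(b',c)\ne\emptyset$.*

**Proof.** (a) ⇒ (b) is immediate.

(b) ⇒ (c). We may assume $|u|=1$. Let $B$ have null space $Ru$, let $K>0$ be its constant, and put

$$U:=\{w\mid uw>K|Bw|\}.$$

Suppose that (4) fails, so that $x'-x\in U$ and $uy'<\gamma<uy$ for some number $\gamma$. The limits of $f(p+tu)/t$ as $t\to+\infty$ and as $t\to-\infty$ do not depend on $p\in\operatorname{dom}f$ [14, Theorem 8.5]. The first is at least $uy$ and the second is at most $uy'$. Hence for $c:=\gamma u$ the objective of (1) attains its minimum on both lines $x+Ru$ and $x'+Ru$.

By the subgradient inequality, every minimizer $x+tu$ on the first line has $t\le0$, and every minimizer $x'+t'u$ on the second has $t'\ge0$. Any two such points are at distance at least $u(x'-x)>K|Bx'-Bx|$. This contradicts (b).

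(c) ⇒ (d). Apply Lemma 1, and then Lemma 2 with $u=v$.

(d) ⇒ (a). Write $F(x):=f(x)-cx$. Let $x\in S(b,c)$ and let $x'$ be any feasible point for $b'$. With $g,h$ from Lemma 3,

$$F(x+g)+F(x+h)\le F(x)+F(x').$$

Since $A(x+g)\ge b$, we have $F(x+g)\ge F(x)$, and so $F(x+h)\le F(x')$. Thus the infimum for $b'$ is unchanged when we restrict to the closed ball of radius $K|b-b'|$ about $x$. It is attained there by lower semicontinuity. This proves (2) and the last two assertions. □

It follows that the properties found for quadratic programs in [10] hold for every stable objective.

**Corollary 1** (Polyhedrality and boundedness of solution sets). *Let $f$ be stable. Then the closure of $\operatorname{dom}f$ and all the sets $S(b,c)$ are polyhedral. For fixed $A$ and $c$, if $S(b,c)$ is non-empty and bounded for one $b$, then it is so for every $b$ for which (1) is feasible.*

**Proof.** The last assertion is immediate from Theorem 1. For the first, subdivide the cones of (d) so that no row of $A$ changes sign on any of them, and fix finitely many generators for each. Let $D$ be either $\operatorname{cl}(\operatorname{dom}f)$ or a non-empty $S(b,c)$. For $g,h$ in a common cone,

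$$x\in D,\quad x+g+h\in D\quad\Rightarrow\quad x+g\in D.$$

This follows from (3). In the case of the closure we first move the two points towards a relative interior point and then pass to the limit.

Hence for $x\in D$ the cone $T_x$ generated by $D-x$ is generated by some of the fixed generators. So only finitely many cones $T_x$ occur, and they are defined by inequalities $aw\le0$ with normals $a$ from one finite list. If $z\notin D$ and $x$ is the point of $D$ nearest to $z$, then $z-x\notin T_x$. Therefore $az>ax=\sup_{p\in D}ap$ for some $a$ in the list. Thus $D$ is defined by finitely many inequalities. □

For indicator functions this is the characterization of polyhedra in [18]. We next show that the class of stable functions is large, and that it is self-dual.

**Corollary 2** (Calculus of stable functions). *Sums of stable functions, and compositions of a stable function with an affine map, are stable whenever they are proper. The conjugate $f^*$ is stable if and only if $f$ is.*

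**Proof.** For sums intersect the cones in (d), and for compositions take their inverse images under the linear part of the map.

Let $f$ be stable, and fix generators $g^i$ for its cones. Given $u\ne0$, let

$$U:=\{w\mid g^iw<0\text{ for every } i\text{ with } g^iu<0\}.$$

This is an open cone containing $u$. Let $y\in\partial f(x)$, $y'\in\partial f(x')$ and $y'-y\in U$. Write $x'-x=\sum\lambda_ig^i$ with $\lambda_i>0$, using generators of a single cone. For each term $g=\lambda_ig^i$, (3) and the subgradient inequality give

$$f(x)+f(x')\ge f(x+g)+f(x'-g)\ge f(x)+f(x')-g(y'-y).$$

Thus $g^i(y'-y)\ge0$, and so $g^iu\ge0$ by the definition of $U$. Hence $u(x'-x)\ge0$. Since $\partial f^*$ is the inverse of $\partial f$, this is condition (c) for $f^*$. The converse follows from $f^{**}=f$. □

Every closed proper convex function of one variable satisfies (d). Every strongly convex function with a Lipschitz gradient satisfies (c). From these, Corollary 2 produces all proper sums $\sum\phi_i(a^ix)$ with closed proper convex $\phi_i$, all convex quadratic and polyhedral functions, and the functions $\log\sum\exp(a^ix+\alpha_i)$. On the other hand, the subdifferentials of a stable function are polyhedral, because they are solution sets for $f^*$. So the strongly convex function $|x|^2+|x|$ is not stable when $n\ge2$.

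Corollary 2 also controls the constant gradient of [10, Lemma 1]. Let $f$ be stable and differentiable on $R^n$, let $\sigma$ be the support function of the feasible region, and let $\bar x\in S(b,c)$. By Fenchel's inequality, the only solution of

$$\min\{f^*(y)+\sigma(z)\mid y+z=c\}$$

has $y=\nabla f(\bar x)$. This program has a stable objective and right hand side $c$. Hence for fixed $A$ and $b$ the constant gradient is a Lipschitz function of $c$, although $\nabla f$ need not be Lipschitz and the solution set may jump with $c$.

For smooth functions stability can be read off from the Hessian, without solving any program.

**Theorem 2** (Characterization of smooth stable objectives). *Let $f$ be twice continuously differentiable on the non-empty interior $\Omega$ of its domain. Then the following are equivalent.*

(a) *$f$ is stable.*

(b) *The closure of $\Omega$ is polyhedral, and there is a matrix $E$ such that for each $x\in\Omega$,*

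$$\nabla^2f(x)=E^{\mathrm T}D(x)E\quad\text{with } D(x)\text{ diagonal and non-negative}. \tag{6}$$

(c) *The closure of $\Omega$ is polyhedral, and for every $v$ there is a constant $K_v$ such that*

$$|\nabla^2f(x)v|\le K_v\,v\nabla^2f(x)v\quad\text{for all } x\in\Omega. \tag{7}$$

**Proof.** (a) ⇒ (b). Polyhedrality is in Corollary 1. Apply (3) to $tg,th$ and let $t\downarrow0$. It follows that each Hessian $H$ satisfies $gHh\ge0$ whenever $g,h$ lie in a common cone of Theorem 1(d). The symmetric matrices with this property form a polyhedral cone, since it suffices to test generators. They are positive semidefinite, as we see by taking $g=h$. This cone of matrices has finitely many generators, each a sum of matrices $aa^{\mathrm T}$. Take all these vectors $a$ as the rows $E_i$ of $E$.

(b) ⇒ (c). It suffices that $K_v\ge|E_i|/|E_iv|$ for every row with $E_iv\ne0$.

(c) ⇒ (a). Let $v\ne0$. By (7) there is an open cone $U$ containing $v$ such that $v\nabla^2f(x)w\ge0$ for all $w\in U$ and $x\in\Omega$. Shrink $U$ so that $(av)(aw)\ge0$ for all $w\in U$ and every facet normal $a$ of $\operatorname{cl}\Omega$. If $s\ge0$, $w\in U$, and $x$ and $x+sv+w$ lie in $\Omega$, then so does the parallelogram at $x$ with sides $sv$ and $w$. Integrating $v\nabla^2f\,w$ over it gives (3). Thus $(v,U)$ is admissible, and Lemma 2 and Theorem 1 apply. □

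Dikin [4], Stewart [16] and Todd [17] showed that weighted least squares solutions are bounded uniformly over all positive diagonal weights. Forsgren and Sporre [5] extended this to non-negative combinations of fixed positive semidefinite matrices. The next result shows that, if the bound is to hold for every design matrix, no further extension is possible.

**Corollary 3** (Characterization of uniformly bounded weights). *Let $\mathcal W$ be a set of symmetric positive definite $n\times n$ matrices. Then*

$$\sup_{W\in\mathcal W}\|(B^{\mathrm T}WB)^{-1}B^{\mathrm T}W\|<\infty$$

*for every matrix $B$ with $n$ rows and independent columns if and only if there is one matrix $E$ such that every $W\in\mathcal W$ equals $E^{\mathrm T}DE$ for some non-negative diagonal $D$.*

**Proof** (Necessity). Taking for $B$ the single column $v$ gives (7) for all the functions $\frac12xWx$, with $K_v$ independent of $W$. The proof of Theorem 2 then gives the same admissible pairs for all $W$, hence the same cones and the same $E$.

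(Sufficiency). All these functions are superadditive on the cones on which no row of $E$ changes sign. The minimizer of $\frac12xWx$ on $p+\operatorname{range}B$ is $p-B(B^{\mathrm T}WB)^{-1}B^{\mathrm T}Wp$. By Theorem 1 it is Lipschitz in $p$, uniformly in $W$. □

Our definition of stability asks for uniformity in $c$, as holds in linear programming. For a single objective the finite structure can be lost. For example, the Euclidean norm in the plane satisfies (2) for $c=0$, because its square is stable, but it is not stable itself. The reduction to lines survives.

**Theorem 3** (Line test for a fixed objective). *Let $f$ have bounded level sets, and fix $c=0$. Then (2) holds with some $K$ for every $A$ if and only if it holds with some $K$ for every system $Bx=b$ in which $B$ has a one-dimensional null space.*

**Proof.** Only sufficiency needs proof. Suppose (2) fails for $A$. Then there are $x^k\in S(b^k,0)$, with nearest points $z^k$ in sets $S(\bar b^k,0)$, such that $r_k:=|z^k-x^k|>k|b^k-\bar b^k|$. We may assume that $(z^k-x^k)/r_k\to v$.

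Let $k$ be large. A constraint with $A_iv<0$ is then inactive at $x^k$, and one with $A_iv>0$ is inactive at $z^k$. So for small $t>0$ the points $x^k+tv$ and $z^k-tv$ satisfy their respective constraints. Hence $f(x^k+tv)\ge f(x^k)$. Also $f(z^k-tv)>f(z^k)$, because $z^k-tv$ is nearer to $x^k$ than $z^k$ is.

By convexity, some minimizer of $f$ on the line $x^k+tv$ has $t\le0$, while all minimizers on the line $z^k+tv$ have $t\ge0$. The former is at distance at least $v(z^k-x^k)=(1-o(1))r_k$ from the latter. The two lines are only $o(r_k)$ apart, which contradicts the hypothesis for the null space $Rv$. □

We turn to convex polynomials. For general polynomial programs, Hölder stability is known with exponents that depend on the dimension [9]. For a convex objective and linear constraints the exact exponent depends on the degree alone. The upper bound below compares smoothness with uniform convexity, as is done for metric projections in [2]. Splitting off the directions of linearity is also standard; see [15].

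**Theorem 4** (Sharp Hölder continuity for convex polynomials). *Let $f$ be a convex polynomial on $R^n$ of degree $d\ge2$. For every $A$ and $\rho>0$ there is a constant $K$ such that*

$$\operatorname{dist}(x,S(b',c))\le K|b-b'|^{2/d}$$

*whenever $x\in S(b,c)$, $|x|\le\rho$, $|b-b'|\le1$ and $S(b',c)\ne\emptyset$. For each even $d\ge4$ the exponent cannot be increased, even when $n=3$ and $c=0$.*

**Proof.** Let $x'\in S(b',c)$, and take $g,h$ from Lemma 3 for the cover consisting of $R^n$ alone. With $F(x):=f(x)-cx$ we have $\nabla F(x)g\ge0$ by the minimum principle, and

$$F(x')\le F(x+h)\le F(x)+\nabla F(x)h+K_1|h|^2.$$

Here and below the constants depend only on $f$, $A$ and $\rho$. Therefore

$$f(x')-f(x)-\nabla f(x)(x'-x)\le K_2|b-b'|^2. \tag{8}$$

Let $N$ be the set of directions along which $f$ is affine on some line. By [14, Theorem 8.8], $N$ is a subspace, and there is a vector $\ell$ with $f(z+w)=f(z)+\ell w$ for all $z$ and all $w\in N$. Let $P$ be the orthogonal projection onto $N^\perp$, and write $P(x'-x)=rv$ with $r\ge0$ and $v$ a unit vector of $N^\perp$. The left side of (8) is $p(r)$, where

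$$p(t):=f(x+tv)-f(x)-t\nabla f(x)v.$$

This polynomial is not identically zero, and it is non-negative and non-decreasing for $t\ge0$. Hence $p(1)>0$, and by compactness $p(1)\ge\mu>0$ uniformly in $x$ and $v$.

If $0<r\le1$, the coefficients of $t\mapsto p(rt)$ are bounded by a constant times its maximum on $[0,1]$, which is $p(r)$. Evaluating at $t=1/r$ gives $\mu\le K_3r^{-d}p(r)$. If $r\ge1$, convexity gives $p(r)\ge\mu r$. In all cases (8) yields

$$|Px'-Px|\le K_4|b-b'|^{2/d}.$$

Now $x$ solves the linear program $\min\{(\ell-c)z\mid Az\ge b,\ Pz=Px\}$. The same program with right hand side $(b',Px')$ is solved by $x'$, and all its solutions lie in $S(b',c)$. Theorem 1 for the zero function gives the required bound.

For sharpness let $d\ge4$ be even, and put

$$\phi(s,z):=\operatorname{tr}\begin{pmatrix}1&s\\ s&z\end{pmatrix}^{d},\qquad f(s_1,s_2,z):=\phi(s_1,z)+\phi(s_2,-z).$$

The function $\phi$ is the $d$th power of a Schatten norm of an affine map, so $f$ is a convex polynomial of degree $d$. Moreover $\phi$ is even in $s$, $\phi(0,z)=1+z^d$, and the coefficient of $s^2z$ in $\phi$ is $d$. Hence

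$$\frac{\partial f}{\partial z}=2dz^{d-1}+s_1^2\chi(s_1^2,z)-s_2^2\chi(s_2^2,-z)$$

for a polynomial $\chi$ with $\chi(0,0)=d$. Impose the constraints $(s_1,s_2)=b$, under which the minimizer is unique. For small $r>0$ let

$$\beta:=r^{d-2},\qquad b:=(\sqrt\beta,\sqrt\beta),\qquad b':=(\sqrt\beta,\sqrt{\beta(1+Mr)}).$$

For $b$ the minimizer has $z=0$. For $b'$ the derivative at $z=r$ equals

$$\beta r\left(2d+2\frac{\partial\chi}{\partial z}(0,0)-dM+o(1)\right)\quad\text{as } r\downarrow0.$$

For a fixed large $M$ this is negative, so the minimizer has $z>r$. Since $|b-b'|\le\frac12Mr^{d/2}$, no exponent above $2/d$ is possible. □

We end with the integer counterpart of Theorem 1. A *grid of mesh $\varepsilon>0$* is a set $p+\varepsilon Z^n$ with $p\in R^n$. A *grid solution* of (1) is a minimizer among the feasible points of the grid. We say that $f$ has the *proximity property* if for every integer matrix $A$ there is a constant $K$ such that the following holds. Whenever $S(b,c)\ne\emptyset$ and a grid of mesh $\varepsilon$ contains a feasible point, the set of grid solutions is non-empty and within Hausdorff distance $K\varepsilon$ of $S(b,c)$. Estimates of this kind were proved for linear objectives in [3] and for separable convex objectives in [6].

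**Lemma 1a.** *Let $f$ be finite and have the proximity property. Let $v\ne0$, and let $L$ be the smallest rational subspace containing $v$. Then there is an open cone $U$ containing $v$ such that $(u,U)$ is admissible for every $u\in U\cap L$.*

**Proof.** A unimodular change of variables preserves the hypothesis and the conclusion. We may thus assume that $L=R^k\times\{0\}$ and $|v|=1$. Write $x=(z,w)$ with $z\in R^k$, and identify $L$ with $R^k$. Let $K$ be the proximity constant for upper and lower bounds on the variables. Let $Q:=[-2,2]^k$, and let $X(w,c)$ be the set of minimizers of $f(z,w)-cz$ over $z\in Q$.

We first show that the Hausdorff distance satisfies

$$d_H(X(w,c),X(w',c))\le4K\|w-w'\|_1. \tag{9}$$

It suffices to take $w'=w+\varepsilon e^i$, where $e^i$ is a coordinate vector. Use the grid of mesh $\varepsilon$ through $(0,w)$. Let $\bar w$ lie strictly between $w$ and $w'$, and let $z\in X(\bar w,c)$. The optimal value is finite and convex on $[w,w']$, so it has a subgradient at $\bar w$. Hence $(z,\bar w)$ solves the program on the box $Q\times[w,w']$, once a suitable multiple of $w_i$ is added to the objective.

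This point is within $K\varepsilon$ of a grid solution. That grid solution lies in $Q\times\{w\}$ or $Q\times\{w'\}$, and it is also a grid solution of the program on that face. Thus $z$ is within $2K\varepsilon$ of $X(w,c)\cup X(w',c)$. The union of the sets $X(\bar w,c)$ over $\bar w\in[w,w']$ is connected, since they are non-empty, compact, convex and upper semicontinuous in $\bar w$. It follows that some point of $X(w,c)$ is within $4K\varepsilon$ of some point of $X(w',c)$.

Now $X(w,c)$ is the subdifferential at $c$ of the finite convex function

$$\theta_w(c):=\max_{z\in Q}\,(cz-f(z,w)).$$

So $|\nabla\theta_w-\nabla\theta_{w'}|\le4K\varepsilon$ almost everywhere, and $\theta_w-\theta_{w'}$ is Lipschitz with that constant. The directional derivatives of $\theta_w$ and $\theta_{w'}$ at $c$ are the support functions of $X(w,c)$ and $X(w',c)$. They differ by at most $4K\varepsilon$ on unit vectors, which proves (9).

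Suppose now that the lemma is false. By Lemma 1, (4) then fails for vectors $u\in L$ and directions $x'-x$ arbitrarily close to $v$. The constant $K$ is unchanged if we translate or dilate the variable, add an affine function to $f$, or multiply $f$ by a positive number. After these operations we obtain functions $f_j$ with proximity constant $K$, together with vectors such that

$$f_j\ge0=f_j(0),\qquad x^j\to v,\qquad y^j\in\partial f_j(x^j),\qquad L\ni u^j\to v,\qquad u^jy^j<0.$$

The component $\eta^j$ of $y^j$ in $L$ is non-zero. We scale $f_j$ so that $|\eta^j|=1$, and assume that $\eta^j\to\eta$. Then $\eta v\le0$.

Write $x^j=(z^j,w^j)$. For large $j$ the point $z^j$ minimizes $f_j(z,w^j)-\eta^jz$ on $Q$, and $w^j\to0$. By (9) there are minimizers $\bar z^j\to v$ of $f_j(z,0)-\eta^jz$ on $Q$. Comparison with $z=0$ gives

$$0\le f_j(\bar z^j,0)\le\eta^j\bar z^j\to\eta v\le0.$$

Hence $\eta v=0$ and $f_j(\bar z^j,0)\to0$. Put $G_j(z):=f_j(z,0)-\frac12\eta^jz$. From $f_j\ge0$ and the minimality of $\bar z^j$ we get

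$$G_j(z)\ge\tfrac12|\eta^jz|-o(1)\ \text{ uniformly on } Q,\qquad G_j(0)=0,\qquad G_j(\bar z^j)\to0. \tag{10}$$

Let $L'$ be the span of the integer vectors of $L$ orthogonal to $\eta$. It is a proper rational subspace of $L$, so $v\notin L'$. Fix $\varepsilon>0$ with $2K\varepsilon<\operatorname{dist}(v,L')$. Consider the minimization of $G_j$ on $Q$, and the two grids of mesh $\varepsilon$ through $0$ and through $\bar z^j$. They have grid solutions $\varepsilon m^j$ and $\bar z^j+\varepsilon\bar m^j$ within $K\varepsilon$ of one and the same continuous solution.

The integer vectors $m^j,\bar m^j$ are bounded, so along a subsequence they equal fixed vectors $m,\bar m$. The values of $G_j$ at the two grid solutions are at most $G_j(0)$ and $G_j(\bar z^j)$. By (10), $\eta m=\eta\bar m=0$, and so $m,\bar m\in L'$. But in the limit $|v+\varepsilon(\bar m-m)|\le2K\varepsilon$, contrary to the choice of $\varepsilon$. □

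**Theorem 1a** (Characterization of the proximity property). *A finite convex function $f$ on $R^n$ has the proximity property if and only if $R^n$ is a union of finitely many rational polyhedral cones on each of which $f$ is superadditive. In particular, every finite convex function with the proximity property is stable.*

**Proof** (Necessity). Let $C$ be a rational polyhedral cone, let $0\ne v\in C$, and take $L$ and $U$ from Lemma 1a. The face of $C$ that contains $v$ in its relative interior has a rational span, and this span therefore contains $L$. So every rational $u\in L$ close enough to $v$ lies in $C\cap U$. The rational form of Lemma 2 now applies.

(Sufficiency). We follow [3, 6]. Subdivide the cones so that no row of $A$ changes sign on any of them, and fix integer generators $g^i$. Let $x\in S(b,c)$ and let $z$ be a feasible grid point. Write $z-x=\varepsilon\sum\lambda_ig^i$ with $\lambda_i\ge0$, using generators of a single cone, and put

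$$g:=\varepsilon\sum\lfloor\lambda_i\rfloor g^i.$$

Then $x+g$ is feasible, $z-g$ is a feasible grid point, and $|z-g-x|\le K\varepsilon$, where $K$ is the sum of the norms of all the generators. With $F(x):=f(x)-cx$, (3) gives

$$F(x+g)+F(z-g)\le F(x)+F(z).$$

Since $F(x+g)\ge F(x)$, we have $F(z-g)\le F(z)$. Hence the minimum over the grid is attained at one of the finitely many feasible grid points within $K\varepsilon$ of $x$. Conversely, if $z$ is a grid solution, then $F(z-g)\ge F(z)$. So $x+g\in S(b,c)$, and this point is within $K\varepsilon$ of $z$.

The last assertion follows from Theorem 1. □

**References**

[1] H. Berens, M. Finzel, W. Li and Y. Xu, "Hoffman's error bounds and uniform Lipschitz continuity of best $\ell_p$-approximations", *Journal of Mathematical Analysis and Applications* 213, 183–201 (1997).

[2] B.O. Björnestål, "Local Lipschitz continuity of the metric projection operator", *Banach Center Publications* 4, 43–53 (1979).

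[3] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming", *Mathematical Programming* 34, 251–264 (1986).

[4] I.I. Dikin, "On the speed of an iterative process", *Upravlyaemye Sistemy* 12, 54–60 (1974) (in Russian).

[5] A. Forsgren and G. Sporre, "On weighted linear least-squares problems related to interior methods for convex quadratic programming", *SIAM Journal on Matrix Analysis and Applications* 23, 42–56 (2001).

[6] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization", *Journal of the ACM* 37, 843–862 (1990).

[7] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49, 263–265 (1952).

[8] D. Klatte and G. Thiere, "Error bounds for solutions of linear equations and inequalities", *Zeitschrift für Operations Research* 41, 191–214 (1995).

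[9] G. Li, B.S. Mordukhovich, T.T.A. Nghia and T.S. Pham, "Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates", *Mathematical Programming* 168, 313–346 (2018).

[10] O.L. Mangasarian, "A simple characterization of solution sets of convex programs", *Operations Research Letters* 7, 21–26 (1988).

[11] O.L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems", *SIAM Journal on Control and Optimization* 25, 583–595 (1987).

[12] P. Milgrom and C. Shannon, "Monotone comparative statics", *Econometrica* 62, 157–180 (1994).

[13] K. Murota, H. Saito and R. Weismantel, "Optimality criterion for a class of nonlinear integer programs", *Operations Research Letters* 32, 468–472 (2004).

[14] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

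[15] L. Slot, D. Steurer and M. Wiedmer, "Hesse's redemption: efficient convex polynomial programming", arXiv:2511.03440 (2025).

[16] G.W. Stewart, "On scaled projections and pseudoinverses", *Linear Algebra and Its Applications* 112, 189–193 (1989).

[17] M.J. Todd, "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm", *Operations Research* 38, 1006–1018 (1990).

[18] D.W. Walkup and R.J.-B. Wets, "A Lipschitzian characterization of convex polyhedra", *Proceedings of the American Mathematical Society* 23, 167–173 (1969).
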